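# Minimax Regret of Projection-free Online Learning over Sets Curved in an Arbitrary Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection-free online algorithms access the decision set only through linear optimization. For strongly convex losses over strongly convex sets, the best published regret bound that we know of is $O(\sqrt T)$. Its constant depends on the Euclidean curvature of the set, and is unbounded over ellipsoids and $\ell_p$ balls.

We determine the dimension-free minimax regret when the set is uniformly convex of power $q\ge2$ in its own norm and the losses are measured in the Euclidean norm. With one linear optimization per round, it is $\Theta(T^{3/4-1/(2q)})$ for Lipschitz convex losses and $\Theta(T^{2/3-2/(3q)})$ for Lipschitz strongly convex losses. In particular, it is $\Theta(T^{1/3})$ when both the set and the losses are strongly convex. Our algorithm does not need to know the curvature of the set. The lower bounds hold in high dimension, for curvature constants at least $8q$, against randomized learners that must be feasible on every set of the class. For deterministic learners, $T^{1/3}$ is unavoidable already on ellipsoids. Finally, we determine up to a logarithmic factor how a known inner ball lowers the $T^{1/3}$ rate.

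## Introduction

In online convex optimization (OCO), a learner picks a point $x_t$ of a convex set $\mathcal K\subset\mathbb R^d$ in each of $T$ rounds and then pays a convex loss $f_t(x_t)$. Its regret is
$$R(T)=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$
Online gradient descent has regret $O(\sqrt T)$ for convex losses (Zinkevich 2003) and $O(\log T)$ for strongly convex losses (Hazan, Agarwal, and Kale 2007), but it projects onto $\mathcal K$ in every round. Online Frank-Wolfe (OFW) uses one linear optimization instead, and has regret $O(T^{3/4})$ (Hazan and Kale 2012).

Wan and Zhang (2021) showed that curvature of $\mathcal K$ narrows this gap. Over strongly convex sets they obtained $O(T^{2/3})$ for convex losses and $O(\sqrt T)$ for strongly convex losses. Mhammedi (2022) improved the first bound to $\widetilde O(\sqrt T)$.

These bounds measure curvature in the Euclidean norm, which is a poor fit for the sets on which linear optimization is attractive. Consider the image of an $\ell_p$ ball, $1<p\le2$, under a matrix. Linear optimization costs two matrix-vector products, whereas projection is a constrained regression problem. Yet the Euclidean curvature tends to zero as the matrix becomes ill-conditioned and, for $p<2$, as the dimension grows. In its own norm, the set is always at least as curved as the $\ell_p$ ball.

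We ask how much this intrinsic curvature is worth. We describe it by a constant $\kappa$ and a power $q$ (Definition 2), where $q=2$ is strong convexity.

- We propose accelerated OFW (AOFW), which needs neither $\kappa$ nor $q$. For strongly convex losses and $q=2$, it improves $O(\sqrt T)$ to $O(T^{1/3})$, with no dependence on dimension or conditioning.
- For $\kappa\ge8q$ and large dimension, we prove lower bounds that match the oracle-dependent term of our upper bound up to an absolute constant. They cover every $q$ and every per-round oracle budget.
- We show that thinness of the set is what forces $T^{1/3}$. A known inner ball of radius $r$ caps the regret at about $\sqrt{\kappa/r}$, and this dependence is optimal up to a logarithmic factor.

| Algorithm | Losses | Condition on $\mathcal K$ | Regret |
|---|---|---|---|
| OFW | convex | none | $O(T^{3/4})$ |
| Wan and Zhang (2021) | strongly convex | none | $O(T^{2/3})$ |
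| Wan and Zhang (2021) | convex | strongly convex in $\ell_2$ | $O(T^{2/3})$ |
| Mhammedi (2022), two calls | convex | strongly convex in $\ell_2$ | $\widetilde O(\sqrt T)$ |
| Wan and Zhang (2021) | strongly convex | strongly convex in $\ell_2$ | $O(\sqrt T)$ |
| Theorems 1, 2 | convex | $(\kappa,q)$-curved | $\Theta(\kappa^{\frac1{2q}}T^{\frac34-\frac1{2q}})$ |
| Theorems 1, 2 | strongly convex | $(\kappa,q)$-curved | $\Theta(\kappa^{\frac2{3q}}T^{\frac23-\frac2{3q}})$ |
| Theorems 1, 3, 4 | strongly convex | $(\kappa,2)$-curved, inner ball | $\widetilde\Theta(\min\{(\kappa T)^{1/3},\sqrt{\kappa/r}\})$ |

Table 1: Regret with one call per round, when the diameter bound and the constants of the losses equal one. The $\Theta$ entries are dimension-free minimax rates for $8q\le\kappa\le T$. The last row also requires $\kappa\ge136$ and $r\le1/24$.

## Related Work

On general sets, strongly convex losses admit $O(T^{2/3})$ regret (Garber and Kretzu 2021; Wan and Zhang 2021). On polytopes, Garber and Hazan (2016) obtain $O(\sqrt T)$ and $O(\log T)$, with constants that depend on the dimension and geometry.

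Offline, Garber and Hazan (2015) proved faster Frank-Wolfe rates on strongly convex sets, and Kerdreux, d'Aspremont, and Pokutta (2021) treated uniformly convex sets. Abernethy et al. (2018) observed that a leader regularized by the squared gauge can be computed with one linear optimization, and used it for offline acceleration. Molinaro (2020) related strong convexity of that regularizer to strong convexity of the set in its own gauge. These facts already give a dimension-free $O(\sqrt T)$ bound for convex losses and $q=2$. In that case we add only the optimal dependence on $\kappa$ and on the oracle budget. We combine this regularizer with the accelerated step of Nesterov (2005). See d'Aspremont, Guzmán, and Jaggi (2018) for acceleration with uniformly convex regularizers.

Sinha (2026), Weibel et al. (2026), and Aggarwal (2026) proved that $T^{3/4}$ is optimal on general sets. Their hard sets have flat faces. Our Euclidean embedding is essentially Sinha's path. Like Weibel et al., we hide it using a small ball and a random rotation, the latter following Woodworth and Srebro (2016). The new ingredient is a uniformly convex body that still reveals the path one step at a time. It is built by real interpolation of norms (Bergh and Löfström 1976). Offline lower bounds over strongly convex sets are due to Grimmer and Liu (2026) and Pokutta (2026).

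## Main Results

We first give the model and the notion of curvature. We then present the algorithm, the lower bounds, and the effect of an inner ball.

### Preliminaries

**Assumption 1** *The set $\mathcal K$ is compact and convex, contains $0$, and has Euclidean diameter at most $D$.*

**Assumption 2** *For some $0\le\lambda\le G/D$, after playing $x_t$ the learner receives $g_t$ with $\|g_t\|_2\le G$ such that, for all $x\in\mathcal K$,*
$$f_t(x)-f_t(x_t)\ge\tilde f_t(x):=\langle g_t,x-x_t\rangle+\tfrac\lambda2\|x-x_t\|_2^2 .$$

Convex losses correspond to $\lambda=0$. The restriction $\lambda D\le G$ is mild: a $G$-Lipschitz, $\lambda$-strongly convex function on a set of diameter $D$ has $\lambda D\le2G$.

The learner knows $T,G,D,\lambda$. It accesses $\mathcal K$ through an oracle that maps $c$ to some $v\in\operatorname{argmax}_{x\in\mathcal K}\langle c,x\rangle$. It may make $B\ge1$ calls before each decision, and we put $Q=BT$.

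**Definition 1** *A learner is feasible on a class of sets if its decisions lie in $\mathcal K$ almost surely, for every $\mathcal K$ in the class that satisfies Assumption 1 and all losses that satisfy Assumption 2.*

Let $\|x\|_{\mathcal K}=\inf\{s>0:x\in s(\mathcal K-\mathcal K)\}$.

**Definition 2** *Let $\kappa\ge4$ and $q\ge2$. The set $\mathcal K$ is $(\kappa,q)$-curved if, for all $x,y\in\mathcal K$,*
$$\frac{x+y}2+\frac{\|x-y\|_{\mathcal K}^q}{\kappa}(\mathcal K-\mathcal K)\subseteq\mathcal K. \tag{1}$$
*It is weakly $(\kappa,q)$-curved if (1) holds with the smaller number $\|x-y\|_2/D$ in place of $\|x-y\|_{\mathcal K}$.*

Every linear image of a $(\kappa,q)$-curved set is $(\kappa,q)$-curved, because $\|Mx\|_{M\mathcal K}\le\|x\|_{\mathcal K}$. If a norm satisfies
$$\Big\|\frac{x+y}2\Big\|^q+\frac1C\Big\|\frac{x-y}2\Big\|^q\le\frac{\|x\|^q+\|y\|^q}2, \tag{2}$$
then its unit ball is $(2qC,q)$-curved, since $(1-u)^{1/q}\le1-u/q$. The $\ell_p$ and Schatten $p$-norms satisfy (2) with $(C,q)=(\frac1{p-1},2)$ for $1<p\le2$, and with $(C,q)=(1,p)$ for $2\le p<\infty$ (Ball, Carlen, and Lieb 1994). In particular, all ellipsoids are $(4,2)$-curved.

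Suppose $\mathcal K$ is $\alpha$-strongly convex in some norm, as defined by Wan and Zhang. Let $\mathbb B$ be the unit ball of that norm and $D'$ the diameter of $\mathcal K$ in it. Then $\frac{x+y}2+\frac\alpha8\|x-y\|^2\mathbb B\subseteq\mathcal K$, and hence $\frac{\alpha D'^2}4\mathbb B\subseteq\mathcal K-\mathcal K\subseteq D'\mathbb B$. So $\mathcal K$ is $(\kappa,2)$-curved with $\kappa=\max\{4,128/(\alpha D')^3\}$. For the Euclidean norm it is also weakly curved with $\kappa=\max\{4,8/(\alpha D)\}$.

Our bounds are stated in terms of $\Gamma=\min\{Q,\ \kappa^{2/q}Q^{1-2/q}\}$ and
$$P_0=GD\sqrt T\Big(\frac\Gamma{B^2}\Big)^{1/4},\qquad P_\lambda=\Big(\frac{G^4D^2T\,\Gamma}{\lambda B^2}\Big)^{1/3}\quad(\lambda>0).$$

### Accelerated OFW

Let $\gamma(x)=\min\{s\ge0:x\in s\mathcal K\}$ and $\Psi=\frac\mu2\gamma^2$, where $\mu>0$. Define
$$\Psi^*(c)=\max_{x\in\mathcal K}\{\langle c,x\rangle-\Psi(x)\},\qquad \Delta(c,x)=\Psi(x)+\Psi^*(c)-\langle c,x\rangle\ge0 .$$
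Let $v$ be the oracle's answer to $c$, and put $h=\langle c,v\rangle\ge0$. Since $\langle c,x\rangle\le\gamma(x)h$, the maximum is attained at
$$z(c)=sv,\qquad s=\min\{1,h/\mu\},$$
and $\gamma(z(c))=s$. Hence $\Delta(c,z(c'))$ can be computed from the answers to $c$ and $c'$. Curvature enters Theorem 1 only through the following lemma.

**Lemma 1** *If $\mathcal K$ is weakly $(\kappa,q)$-curved, then for all $c,c'$,*
$$\|z(c')-z(c)\|_2^2\le\Gamma D^2\Big(\frac2Q+\frac{\Delta(c,z(c'))}\mu\Big).$$
*With $\Gamma=Q$, this holds without any curvature.*

For a quadratic $F$ with Hessian $AI$, $A>0$, define the dual value and the duality gap by
$$L_F(c)=\min_{y\in\mathbb R^d}\{F(y)+\langle c,y\rangle\}-\Psi^*(c),$$
$$H_F(x,c)=F(x)+\Psi(x)-L_F(c)=\frac{\|\nabla F(x)+c\|_2^2}{2A}+\Delta(c,x). \tag{3}$$
Given $x\in\mathcal K$, $c$, $z=z(c)$ and $\beta\in(0,1)$, the following step uses one oracle call:
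$$c'=(1-\beta)c-\beta\nabla F\big((1-\beta)x+\beta z\big),\qquad z'=z(c'),\qquad x'=(1-\beta)x+\beta z'. \tag{4}$$

**Lemma 2** *For any convex $\Psi$, with $z(c)$ attaining $\Psi^*(c)$, step (4) satisfies*
$$H_F(x',c')\le(1-\beta)H_F(x,c)+\frac{A\beta^2}2\|z'-z\|_2^2-(1-\beta)\Delta(c,z').$$

The last two terms are observable. The algorithm therefore treats $\mu$ as a guess of its regret, and doubles it when these terms are too large. Its parameters are
$$\begin{aligned}\lambda=0:&\quad \mu_0=GD\sqrt T,&&A_0=\mu/D^2,&&a=\frac{G^4D^2T^2}{B^2\mu^3};\\ \lambda>0:&\quad \mu_0=\frac{G^2}\lambda\ln(T+1),&&A_0=\lambda,&&a=\frac{G^4T}{\lambda B^2\mu^2}.\end{aligned} \tag{5}$$

**Algorithm 1** AOFW

1. Set $\mu=\mu_0$.
2. Start an epoch: compute $A_0,a$ by (5), and set $F_0=\frac{A_0}2\|\cdot\|_2^2$ and $x=c=z=0$.
3. For the rounds $t=1,2,\dots$ of this epoch:
   - Play $x_t=x$ and receive $g_t$.
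   - Set $F_t=F_{t-1}+\tilde f_t$, $A_t=A_0+\lambda t$ and $\beta_t=\min\{\frac12,\sqrt{a/A_t}\}$.
   - Repeat $B$ times: compute $(x',c',z')$ by (4) with $F_t,\beta_t$. If $a\|z'-z\|_2^2\le\Delta(c,z')+2\mu/Q$, set $(x,c,z)=(x',c',z')$. Otherwise double $\mu$ and go to line 2.

Apart from the oracle call, each step takes $O(d)$ time and memory.

**Theorem 1** *Under Assumptions 1 and 2, if $\mathcal K$ is weakly $(\kappa,q)$-curved, then Algorithm 1 satisfies*
$$R(T)\le92\max\{\mu_0,P_\lambda\}.$$
*Without curvature, the same bound holds with $\Gamma=Q$.*

For $B=1$ and $q=2$, the bound is $O(\kappa^{1/4}\sqrt T)$ for convex losses and $O((\kappa T)^{1/3})$ for strongly convex losses.

### Lower Bounds

For $z\in\mathbb R^N$, let $\partial z=(z_i-z_{i+1})_{i<N}$. Let $\Pi_j$ set all coordinates after the $j$-th to zero. The hard sets are built from the following norm.

**Lemma 3** *For every $q\ge2$, there is a norm $\|\cdot\|_\circ$ on $\mathbb R^N$ that satisfies (2) with $C=1$ and*
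$$\|\Pi_jz\|_\circ\le\|z\|_\circ,\qquad\|\mathbf 1\|_\circ\le1,\qquad\|z\|_2\le\sqrt N\|z\|_\circ,\qquad\|\partial z\|_2^q\le4N\|z\|_\circ^q .$$

**Theorem 2** *There is an absolute constant $c_0>0$ with the following property. Let $q\ge2$, $\kappa\ge8q$, $T,B\ge1$ and $0\le\lambda\le G/D$, and let $d$ be sufficiently large in terms of these parameters. For every randomized learner that is feasible on $(\kappa,q)$-curved sets, there are such a set and a fixed loss sequence, satisfying Assumptions 1 and 2, for which*
$$\mathbb E\,R(T)\ge c_0\min\{P_0,P_\lambda\}.$$
*This holds even if each loss function is revealed in full after its round.*

For convex losses, add the classical $\Omega(GD\sqrt T)$ bound on a ball (Hazan 2016). The minimax regret is then $\Theta(\max\{GD\sqrt T,P_0\})$ for all $T$, $B$, $q$ and $\kappa\ge8q$. For strongly convex losses it is $\Theta(P_\lambda)$ whenever $\mu_0\le P_\lambda\le P_0$, which holds for all large $T$ when the other parameters are fixed.

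**Corollary 1** *Let $\lambda=G/D$ and $d\ge9BT$. Every deterministic learner that is feasible on ellipsoids centered at $0$ has regret $\Omega(GD(T/B^2)^{1/3})$ on one of them, for some losses satisfying Assumption 2.*

On an ellipsoid, an oracle call amounts to a matrix-vector product. Dimension-free logarithmic regret therefore costs a deterministic learner $\widetilde\Theta(\sqrt T)$ calls per round.

### Sets with a Known Inner Ball

The hard sets of Theorem 2 are thin. The next two results show that they must be.

**Theorem 3** *Let Assumptions 1 and 2 hold with $\lambda>0$. Suppose $\mathcal K$ is weakly $(\kappa,2)$-curved and contains the Euclidean ball of radius $r$ around $0$, where $\kappa$ and $r$ are known. Then a deterministic learner with one call per round achieves*
$$R(T)=O\bigg(\Big(GD\sqrt{\frac{\kappa G}{\lambda r}}+\frac{G^2}\lambda\Big)\ln(T+1)\bigg).$$

**Theorem 4** *Let $B=1$, $\lambda=G/D$, $136\le\kappa\le T$ and $0<r\le D/24$, and let $d$ be sufficiently large. Consider any randomized learner that is feasible on the $(\kappa,2)$-curved sets containing that ball. On one of these sets, for a fixed loss sequence satisfying Assumption 2,*
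$$\mathbb E\,R(T)=\Omega\Big(GD\min\big\{(\kappa T)^{1/3},\sqrt{\kappa D/r}\big\}\Big).$$

## Theoretical Analysis

We prove the theorems first and the lemmas afterwards. Both upper bounds use two elementary facts. Since $A_t\ge A_{t-1}$, (3) and the triangle inequality give
$$\sqrt{H_{F_t}(x,c)}\le\sqrt{H_{F_{t-1}}(x,c)}+\frac{\|\nabla\tilde f_t(x)\|_2}{\sqrt{2A_t}}. \tag{6}$$
Since $\tilde f_t(x)\ge\langle g_t,x-y\rangle+\langle g_t,y-x_t\rangle$, for all $x,y\in\mathbb R^d$ we also have
$$\frac{A_{t-1}}2\|x-y\|_2^2+\tilde f_t(x)\ge-G\|y-x_t\|_2-\frac{G^2}{2A_{t-1}}. \tag{7}$$

### Proof of Theorem 1

Consider an epoch of $n\le T$ rounds. Let $c_t$ be the value of $c$ when $x_t$ is played, and put $H_t=H_{F_{t-1}}(x_t,c_t)$. Then $H_1=0$.

All tests in rounds $t<n$ succeed. Since $A_t\beta_t^2\le a$ and $\beta_t\le\frac12$, Lemma 2 shows that each such step turns a gap $H$ into at most $(1-\beta_t)H+\mu/Q$. Put $\theta_t=B\beta_t/(1+B\beta_t)$, so that $(1-\beta_t)^B\le1-\theta_t$. By (6),
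$$H_{t+1}\le(1-\theta_t)\Big(\sqrt{H_t}+\frac G{\sqrt{2A_t}}\Big)^2+\frac\mu T\le\Big(1-\frac{\theta_t}2\Big)H_t+\frac{G^2}{\theta_tA_t}+\frac\mu T.$$
Here we used $(u+v)^2\le\frac{u^2}{1-\theta/2}+\frac{v^2}{\theta/2}$ and $1-\theta\le(1-\theta/2)^2$. Summing over $t<n$ gives
$$\sum_{t=1}^n\frac{\theta_t}2H_t\le\mu+\sum_{t=1}^n\frac{G^2}{\theta_tA_t}. \tag{8}$$

Let $M_t=\min_{\mathcal K}(F_t+\Psi)$, so $M_0=0$, and let $x_t^*$ attain $M_{t-1}$. By strong convexity, for $x\in\mathcal K$,
$$F_{t-1}(x)+\Psi(x)\ge M_{t-1}+\tfrac{A_{t-1}}2\|x-x_t^*\|_2^2 .$$
As $L_{F_{t-1}}(c_t)\le M_{t-1}$, this implies $\|x_t-x_t^*\|_2^2\le2H_t/A_{t-1}$. Applying (7) with $y=x_t^*$, and using $A_t\le2A_{t-1}$,
$$M_{t-1}-M_t\le G\sqrt{\frac{2H_t}{A_{t-1}}}+\frac{G^2}{2A_{t-1}}\le\frac{\theta_t}2H_t+\frac{3G^2}{\theta_tA_t}. \tag{9}$$

The regret of the epoch against $u\in\mathcal K$ is at most $-\sum_t\tilde f_t(u)\le F_0(u)+\Psi(u)-M_n$. By (8), (9) and $1/\theta_t\le3+\frac1B\sqrt{A_t/a}$, it is at most
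$$\frac{A_0D^2}2+\frac{3\mu}2+12G^2\sum_{t=1}^T\frac1{A_t}+\frac{4G^2}{B\sqrt a}\sum_{t=1}^T\frac1{\sqrt{A_t}} .$$
Now substitute (5) and use $\mu\ge\mu_0$. For $\lambda=0$, the four terms are at most $\frac\mu2,\frac{3\mu}2,12\mu,4\mu$. For $\lambda>0$, they are at most $\mu,\frac{3\mu}2,12\mu,8\mu$. So an epoch costs at most $23\mu$.

By Lemma 1, no test fails once $a\Gamma D^2\le\mu$, and by (5) this is equivalent to $\mu\ge P_\lambda$. The values of $\mu$ over all epochs therefore sum to at most $4\max\{\mu_0,P_\lambda\}$. ∎

### Proof of Theorem 2

We describe a family of instances that also serves for Theorem 4. Put
$$n=(B+1)T,\quad N=2n,\quad k=\min\Big\{N,\frac\kappa{16q}\Big\},\quad\rho=\Big(\frac kN\Big)^{1/q},\quad\sigma=\frac{D\rho}{8\sqrt N}.$$
Since $4\le N\le4Q$ and $(64q)^{2/q}\le128$,
$$2^{-15}D^2\Gamma/Q^2\le\sigma^2\le D^2/256. \tag{10}$$
The free parameters are $\ell\in[2\sigma,D/8]$, $\delta\in(0,D/8]$, $o\in[0,\delta]$, $\nu\in(0,1/N]$, and $\eta\in(0,1]$ with $4q(1+4^q\eta)\le\kappa$.

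**The sets.** For $\zeta=(z,w_0,w)\in\mathbb R^N\times\mathbb R\times\mathbb R^{d-1}$, define
$$\omega(z)=\max_j\|\partial\Pi_jz\|_2,\qquad S(\zeta)=|w_0|+2\|w\|_2+\nu\|z\|_1,$$
$$\mathcal N_0(\zeta)^q=\|z\|_\circ^q+|w_0|^q+\|w\|_2^q,\qquad\mathcal N(\zeta)^q=\mathcal N_0(\zeta)^q+\rho^q\omega(z)^q+\eta S(\zeta)^q .$$
The norm $\mathcal N_0$ satisfies (2) with $C=1$, and the two added terms are convex. Lemma 3 gives $\rho^q\omega^q\le4k\mathcal N_0^q$ and $S\le4\mathcal N_0$. Hence $\mathcal N$ satisfies (2) with $C=1+4k+4^q\eta$, and $2qC\le\kappa$.

Define
$$\Lambda z=\Big(\frac\ell{\sqrt N}z,\ \sigma\sqrt N\,\partial z\Big)\in\mathbb R^{2N-1}.$$
Let $U\in\mathbb R^{(d-1)\times(2N-1)}$ have uniformly random orthonormal columns. The coordinates holding $z_i$ and $(\partial z)_i$, and the corresponding columns of $U$, are said to have *level* $i$. Let
$$\mathcal K_j=\{(\delta w_0,\ U\Lambda z+\delta w):\ \mathcal N(z,w_0,w)\le1,\ z=\Pi_jz\}.$$
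Each $\mathcal K_j$ is a linear image of the unit ball of a restriction of $\mathcal N$, so it is $(\kappa,q)$-curved. Its points have Euclidean norm at most $\ell+D/8+2\delta\le D/2$. It contains the ball of radius $\delta/3$, because $\mathcal N(0,w_0,w)\le\sqrt6\,\|(w_0,w)\|_2$. The decision set is $\mathcal K_N$.

**The losses.** Let $m=\lceil N\sigma/\ell\rceil\le n$. For $j>n$,
$$z_j=\frac1m\sum_{i=j-m+1}^jz_i-\sum_{i=j-m+1}^{j-1}\frac{i-j+m}m(\partial z)_i .$$
So there is a vector $p_j$, supported on levels at most $j$, such that $\langle p_j,\Lambda z\rangle=z_j$ for all $z$ and
$$\|p_j\|_2^2\le\frac N{\ell^2m}+\frac{m-1}{N\sigma^2}\le\frac2{\ell\sigma}.$$
Put $\epsilon=\frac G4\sqrt{\ell\sigma/2}$, so that $\|\epsilon p_j\|_2\le G/4$, and put $j_t=n+(B+1)t$. For $x=(x^0,x')\in\mathbb R\times\mathbb R^{d-1}$, let
$$f_t(x)=-\frac G4x^0-\epsilon\langle Up_{j_t},x'\rangle+\frac\lambda2\big((x^0-o)^2+\|x'\|_2^2\big).$$
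On every $\mathcal K_j$, the gradient has norm at most $\frac{\sqrt2}4G+\frac58\lambda D\le G$. Thus Assumption 2 holds.

**Lemma 4** *Suppose the learner is feasible on all the sets $\mathcal K_j$, for all $U$. When it runs on $\mathcal K_N$, the probability that $x_t\in\mathcal K_{j_t-1}$ for all $t$ tends to one as $d\to\infty$, uniformly over learners.*

On this event, $x_t$ is the image of some $(z,w_0,w)$ with $z_{j_t}=0$. Therefore
$$f_t(x_t)\ge-\frac{G\delta}4\big(|w_0|+\|w\|_2\big). \tag{11}$$
On the other hand, the image $u$ of $(s\mathbf 1,\bar w,0)$ satisfies, in every round,
$$f_t(u)=-\frac{G\delta}4\bar w-\epsilon s+\frac\lambda2\big((\delta\bar w-o)^2+\ell^2s^2\big). \tag{12}$$

**The parameters.** Take $\eta=4^{-q}$, $\nu=1/N$, $o=0$, and
$$\ell=\min\Big\{\frac D8,\ \frac12\Big(\frac{G^2\sigma}{\lambda^2}\Big)^{1/3}\Big\},\qquad\delta=\frac\epsilon{4G},$$
with $\ell=D/8$ when $\lambda=0$. We have $\ell\ge2\sigma$ because $G/\lambda\ge D\ge16\sigma$. The choice of $\ell$ also gives $\lambda\ell^2\le2\epsilon$.

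Choose $s=\frac12$ and $\bar w=0$. Then $u\in\mathcal K_N$, since $\mathcal N(\frac12\mathbf 1,0,0)^q\le3\cdot2^{-q}<1$. By (12), $f_t(u)\le-\epsilon/4$. By (11), $f_t(x_t)\ge-G\delta/2=-\epsilon/8$.

So the regret is at least $T\epsilon/8$ on the event of Lemma 4, and it is at least $-GDT$ otherwise. For large $d$ its expectation is at least $T\epsilon/16$, and by averaging this holds for some fixed $U$. Finally, up to an absolute constant,
$$T\epsilon\asymp\min\big\{GT\sqrt{D\sigma},\ G^{4/3}\lambda^{-1/3}T\sigma^{2/3}\big\},$$
which is $\Omega(\min\{P_0,P_\lambda\})$ by (10). ∎

### Proof of Corollary 1

Use the preceding construction with $q=2$, $\|z\|_\circ=\|z\|_2/\sqrt N$, $\mathcal N=\mathcal N_0$ and $\rho=1/(2\sqrt N)$. The sets $\mathcal K_j$ are now ellipsoids. The diameter bound remains valid because $\rho\|\partial z\|_2\le\|z\|_\circ$.

For a query $c=(c^0,c')$ on $\mathcal K_i$, the optimal $z$ is proportional to $\Pi_i\Lambda^\top U^\top c'$. Hence, if $c'$ is orthogonal to all columns of level at least $j$, then all the sets $\mathcal K_i$ with $i\ge j$ give the same answer. The zero query is answered by $0$.

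Simulate the learner, answering its $i$-th call before decision $t$ on $\mathcal K_{j_{t-1}+i}$. Choose the columns of $U$ level by level, when an answer or a loss first reaches that level. Make each one orthogonal to all earlier columns and to the parts $c'$ of all queries issued so far. This is possible because $d\ge2N+Q$.

The simulation then coincides with the run on $\mathcal K_N$. Through decision $t$, it also coincides with the run on $\mathcal K_{j_t-1}$, so $x_t\in\mathcal K_{j_t-1}$. The regret is at least $T\epsilon/8$ as before, now with $\sigma=D/(16N)$. ∎

### Proof of Theorem 3

Rescale so that $G=D=1$. Then $\lambda,r\le1$, and $\gamma$ is $1/r$-Lipschitz on $\mathbb R^d$. Call $\pi(x)=1-\gamma(x)$ the depth of $x$. We replace the regularizer by the barrier
$$\Psi(x)=-\mu\big(\gamma(x)+\ln\pi(x)\big),$$
for which $z(c)=sv$ with $s=h/(h+\mu)$.

**Lemma 5** *For this regularizer, $\Delta(c,x)\le\mu/8$ implies $\frac12\le\pi(x)/\pi(z(c))\le2$. Moreover,*
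$$\Delta(c,z(c'))\ge\frac{\mu}{\kappa\,\pi(z(c))}\|z(c')-z(c)\|_2^2 .$$

**The learner.** Set
$$\mu=A_0=\max\Big\{32\sqrt{\frac\kappa{\lambda r}},\frac{128}\lambda\Big\},\qquad a=\frac{1024}{\lambda r\mu},\qquad\tau=\frac{288}{ar^2}.$$
These values satisfy $a\le\mu/\kappa$, $\tau\ge2a$ and $\tau\lambda r\le A_0$. Define $F_t$ and $A_t$ as in Algorithm 1.

The learner keeps an internal point $\bar x_t$, a dual point $c_t$ with $z_t=z(c_t)$, and a second dual point $b_t$. All start at $0$. In round $t$ it computes
$$y_t=\operatorname{argmin}_{y\in\mathbb R^d}\{F_{t-1}(y)+\langle b_t,y\rangle\}.$$
It plays $x_t=y_t$ if $\|y_t-\bar x_t\|_2\le r\pi(z_t)/2$, and $x_t=\bar x_t$ otherwise. It then applies (4) once to $(\bar x_t,c_t,z_t)$, with $F_t$ and
$$\beta_t=\min\Big\{\tfrac12,\sqrt{a/(A_t\pi(z_t))}\Big\}.$$
Finally, $b_{t+1}$ is whichever of $b_t,c_{t+1}$ has the larger value of $L_{F_t}$. This comparison needs no further oracle call.

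**The invariant.** Let $H_t=H_{F_{t-1}}(\bar x_t,c_t)$, let $x_t^*$ minimize $F_{t-1}+\Psi$, and put $u_t=\sqrt{\pi(x_t^*)+\tau/A_t}$. We show by induction that
$$\sqrt{H_t}\le8u_t/\sqrt a. \tag{13}$$
This holds for $t=1$, since $H_1=0$. Assume it holds for $t$. As $u_t^2\le2/(\lambda r)$, we have $H_t\le\mu/8$.

By (3), both $\Delta(c_t,\bar x_t)$ and $\Delta(c_t,x_t^*)$ are at most $H_t$. By Lemma 5, $\pi(\bar x_t)$ and $\pi(x_t^*)$ are each within a factor two of $\pi(z_t)$. In particular, when $y_t$ is played, $\gamma(y_t)\le\gamma(\bar x_t)+\pi(z_t)/2\le1$. So $x_t\in\mathcal K$, and $\|\nabla\tilde f_t\|_2\le2$ on $\mathcal K$.

From $\pi(z_t)\le2u_t^2$ and $\tau\ge2a$ we get $\beta_tu_t\ge\sqrt{a/(2A_t)}$. By Lemma 5 and $a\le\mu/\kappa$, the last two terms in Lemma 2 have a nonpositive sum. With (6), this gives
$$\sqrt{H_{t+1}}\le\Big(1-\frac{\beta_t}2\Big)\sqrt{H_t}+\sqrt{\frac2{A_t}}\le\frac{8u_t}{\sqrt a}-\sqrt{\frac2{A_t}}.$$
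Strong convexity gives $\|x_{t+1}^*-x_t^*\|_2\le2/A_t$. Hence
$$u_t^2-u_{t+1}^2\le\frac2{rA_t}+\frac{\tau\lambda}{A_tA_{t+1}}\le\frac3{rA_t}.$$
Since $u_t\ge\sqrt{\tau/A_t}$, it follows that $u_t-u_{t+1}\le\frac3{r\sqrt{\tau A_t}}=\frac{\sqrt a}8\sqrt{2/A_t}$. This proves (13) for $t+1$.

**The regret.** Let $e_t=\|y_t-x_t\|_2$. If $e_t>0$, then $x_t=\bar x_t$ and $e_t>r\pi(x_t^*)/4$. By (3) and the choice of $b_t$,
$$\tfrac{A_{t-1}}2e_t^2\le H_{F_{t-1}}(\bar x_t,b_t)\le H_t .$$
So (13) gives $e_t^2\le\frac{128}{aA_{t-1}}\big(\frac{4e_t}r+\frac\tau{A_{t-1}}\big)$, and therefore
$$e_t\le\frac{512+192}{arA_{t-1}}\le\frac{\lambda\mu}{A_{t-1}} .$$
By (7) with $y=y_t$,
$$L_{F_t}(b_{t+1})\ge L_{F_t}(b_t)\ge L_{F_{t-1}}(b_t)-e_t-\frac1{2A_{t-1}}.$$
Since $L_{F_0}(0)=0$ and $A_{t-1}\ge\lambda t$, we obtain $-L_{F_T}(b_{T+1})\le2\mu(1+\ln T)$.

For a comparator $u\in\mathcal K$, put $u'=\frac T{T+1}u$, so that $\Psi(u')\le\mu\ln(T+1)$. The regret is at most
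$$2-\sum_t\tilde f_t(u')\le2+F_0(u')+\Psi(u')-L_{F_T}(b_{T+1})=O(\mu\ln(T+1)).$$
Undoing the scaling proves the theorem. ∎

### Proof of Theorem 4

Use the instances of Theorem 2 with $q=2$, $\eta=1$, and
$$\delta=\max\{3r,(D\sigma^2/2)^{1/3}\},\quad\ell=\sqrt{D\delta/8},\quad o=\frac\delta{\sqrt2},\quad s=\frac\epsilon{2G\delta},\quad\nu=\frac sN .$$
By (10), $2\sigma\le\delta\le\ell\le D/8$. Also $\ell\sigma\le\delta^2/2$, so $s\le1/16$. Every $\mathcal K_j$ contains the ball of radius $r$.

On the unit ball of $\mathcal N$,
$$1\ge w_0^2+(|w_0|+2\|w\|_2)^2\ge2(|w_0|+\|w\|_2)^2 .$$
On the event of Lemma 4, (11) therefore gives $f_t(x_t)\ge-G\delta/(4\sqrt2)$.

Take $\bar w=1/\sqrt2-2s^2$. The comparator is feasible, because $\mathcal N(s\mathbf 1,\bar w,0)^2\le2s^2+2(1/\sqrt2-s^2)^2\le1$. By (12) and $\lambda\ell^2=G\delta/8$,
$$f_t(u)\le-\frac{G\delta}{4\sqrt2}-\epsilon s+G\delta s^2 .$$
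So each round costs at least $\epsilon^2/(4G\delta)=\frac{G\sigma}{128}\sqrt{D/(8\delta)}$. As in Theorem 2, for large $d$ and some fixed $U$, the expected regret is
$$\Omega\big(GT\min\{\sigma\sqrt{D/r},\ D^{1/3}\sigma^{2/3}\}\big).$$
Here $\Gamma=\kappa$, so (10) gives $\sigma=\Omega(D\sqrt\kappa/T)$. ∎

### Proofs of Lemmas 1 and 5

Write $z=z(c)=sv$ and $z'=z(c')=s'v'$. Let $h=\langle c,v\rangle$ and $\xi=\|v-v'\|_2/D$. Weak curvature and $v\in\mathcal K-\mathcal K$ give $\frac{v+v'}2+\frac{\xi^q}\kappa v\in\mathcal K$. Optimality of $v$ then gives $\langle c,v-v'\rangle\ge2h\xi^q/\kappa$. For either regularizer, write $\Psi=\psi\circ\gamma$. Then
$$\Delta(c,z')\ge\big[sh-\psi(s)\big]-\big[s'h-\psi(s')\big]+\frac{2s'h\xi^q}\kappa. \tag{14}$$
Also $\|z-z'\|_2\le D(|s-s'|+\min\{s,s'\}\xi)$, so
$$\|z-z'\|_2^2\le2D^2\big((s-s')^2+ss'\xi^2\big). \tag{15}$$

*Lemma 1.* If $\Gamma=Q$, the claim follows from $\|z-z'\|_2\le D$. Otherwise $Q>\kappa$ and $\Gamma\ge\kappa\ge4$. Strong concavity and $h\ge\mu s$ turn (14) into
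$$\frac{\Delta(c,z')}\mu\ge\frac{(s-s')^2}2+\frac{2ss'\xi^q}\kappa .$$
Comparing $\xi$ with $(\kappa/Q)^{1/q}$ shows that $\xi^2\le\Gamma/Q+\Gamma\xi^q/\kappa$. Substituting this in (15) proves the lemma.

*Lemma 5.* Let $\phi(u)=u-1-\ln u$. Since $h=\psi'(s)$, the difference of the brackets in (14) equals $\mu\phi(\frac{1-s'}{1-s})$. The same computation, with $\langle c,x\rangle\le\gamma(x)h$, gives $\Delta(c,x)\ge\mu\phi(\pi(x)/\pi(z))$. The first claim follows because $\phi(\frac12)$ and $\phi(2)$ exceed $\frac18$.

Next, $\phi(u)\ge\frac{(u-1)^2}{2\max\{1,u\}}$ and $h=\mu s/\pi(z)$. So (14) gives
$$\Delta(c,z')\ge\frac\mu{\pi(z)}\Big(\frac{(s-s')^2}2+\frac{2ss'\xi^2}\kappa\Big).$$
Now apply (15) with $D=1$ and $\kappa\ge4$. ∎

### Proof of Lemma 2

Let $p=(1-\beta)x+\beta z$, and let $l\le F$ be the tangent of $F$ at $p$. The function $c\mapsto\min_y\{F(y)+\langle c,y\rangle\}$ is concave and equals $l(0)$ at $-\nabla F(p)$. Since $\Psi^*(c')=\langle c',z'\rangle-\Psi(z')$, it follows that
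$$L_F(c')\ge(1-\beta)\big[L_F(c)+\Delta(c,z')\big]+\beta\big[l(z')+\Psi(z')\big].$$
Since $x'-p=\beta(z'-z)$ and $\Psi$ is convex,
$$F(x')+\Psi(x')\le(1-\beta)\big[F(x)+\Psi(x)\big]+\beta\big[l(z')+\Psi(z')\big]+\frac{A\beta^2}2\|z'-z\|_2^2 .$$
Subtract the first inequality from the second. ∎

### Proof of Lemma 3

Let $|z|=\|z\|_2/\sqrt N$. For $q=2$, take $\|z\|_\circ=|z|$. For $q>2$, let $\mathcal V$ be the set of $z$ for which $\|\partial z\|_1$ and the absolute value of $z_N$ sum to at most one. With distances measured in $|\cdot|$, define
$$\|z\|_\circ^q=\frac{q(q-1)(q-2)}2\int_0^\infty t^{q-3}\operatorname{dist}(z,t\mathcal V)^2\,dt .$$
The prefactor is the reciprocal of $\int_0^1t^{q-3}(1-t)^2dt$. The right side is finite, even, convex, positive for $z\ne0$, and homogeneous of degree $q$. Hence it defines a norm.

Let $x',y'$ be the nearest points of $t\mathcal V$ to $x,y$. Then $(x'\pm y')/2\in t\mathcal V$, and the parallelogram law gives
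$$\operatorname{dist}\big(\tfrac{x+y}2,t\mathcal V\big)^2+\operatorname{dist}\big(\tfrac{x-y}2,t\mathcal V\big)^2\le\tfrac12\big(|x-x'|^2+|y-y'|^2\big).$$
Integrating proves (2) with $C=1$.

The map $\Pi_j$ sends $\mathcal V$ into itself and contracts $|\cdot|$, so it contracts $\|\cdot\|_\circ$. Since $\mathbf 1\in\mathcal V$ and $|\mathbf 1|=1$, we have $\operatorname{dist}(\mathbf 1,t\mathcal V)\le(1-t)_+$. Thus $\|\mathbf 1\|_\circ\le1$.

Finally, let $J$ be a seminorm with $J\le1$ on $\mathcal V$ and $J\le M|\cdot|$ everywhere. Then $\operatorname{dist}(z,t\mathcal V)\ge(J(z)-t)_+/M$, so $\|z\|_\circ^q\ge J(z)^q/M^2$. Apply this to $J(z)=|z|$ with $M=1$, and to $J(z)=\|\partial z\|_2$ with $M=2\sqrt N$. ∎

### Proof of Lemma 4

The oracle answers the zero query by $0$. For $c=(c^0,c')\ne0$, optimizing over $\mathcal K_j$ means maximizing a nonzero linear functional of $\zeta$ over a strictly convex ball. The answer is unique, and depends on $U$ only through the columns of level at most $j$.

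**One call reveals one level.** We claim that some $\tau>0$, independent of $d$ and $U$, has the following property. If $|\langle c',u\rangle|\le\tau\|c\|_2$ for all columns $u$ of level at least $j$, then all $\mathcal K_i$ with $i\ge j$ give the same answer.

Let $\zeta=(z,w_0,w)$ be the maximizer for $\mathcal K_i$, with value $h$. Then $\mathcal N(\zeta)=1$ and $h\ge\delta\|c\|_2/3$. Put $\zeta'=(\Pi_jz,w_0,w)$ and $e=\|z-\Pi_jz\|_1$.

Truncation increases no term of $\mathcal N^q$, and it lowers $S$ by $\nu e$. By equivalence of norms on $\mathbb R^N$, we have $S(\zeta)\ge S_0$ for some $S_0>0$ independent of $d$. Therefore $\mathcal N(\zeta')^q\le1-\eta S_0^{q-1}\nu e$. This gives $\mathcal N(\zeta')\le1-c_1e$, where $c_1=\eta S_0^{q-1}\nu/q$. So the value of $\zeta'$ is at most $h-c_1he$.

The coefficient of $z_m$ in the functional involves only the levels $m-1$ and $m$. For $m>j$, its absolute value is at most $D\tau\|c\|_2$. So the value of $\zeta'$ is at least $h-D\tau\|c\|_2e$. If $\tau<c_1\delta/(3D)$, the two bounds force $e=0$. This proves the claim.

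**Coupling.** Fix the learner's random seed, and extend its rules arbitrarily to impossible histories. In the *ideal run*, the $i$-th call before decision $t$ is answered on $\mathcal K_j$ with $j=j_{t-1}+i$. By induction, this query depends only on columns of level less than $j$.

Given those columns, each remaining column is uniform on the unit sphere of a subspace of dimension at least $d-2N$. By Chebyshev's inequality and a union bound, all queries meet the hypothesis of the claim, except with probability at most
$$\frac{2NQ}{\tau^2(d-2N)}.$$

When they all do, the run on $\mathcal K_N$ equals the ideal run. Since $j_{t-1}+B=j_t-1$, the run on $\mathcal K_{j_t-1}$ also equals the ideal run through decision $t$. For every $U$, the learner is feasible on $\mathcal K_{j_t-1}$ for almost every seed. Hence, almost surely on this event, $x_t\in\mathcal K_{j_t-1}$ for all $t$. ∎

## Conclusion and Future Work

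We determined the dimension-free minimax regret of projection-free online learning over sets that are uniformly convex in their own norm. With one call per round and strongly convex losses, intrinsic strong convexity of the set yields regret $\Theta(T^{1/3})$. A known inner ball caps the regret at the square root of the aspect ratio, up to curvature and logarithmic factors.

Three questions remain. Our lower bounds need a dimension that grows with $T$, and we have not determined the rates in moderate dimension. Corollary 1 covers only deterministic learners. Theorems 3 and 4 differ by a logarithmic factor.
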